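# Asynchronous Local SGD without Bounded Gradients: A Sharp Threshold for the Server Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avdyukhin and Kasiviswanathan analyzed local SGD with clients that contact the server at arbitrary times, at most $\Delta$ rounds apart. They assumed bounded gradients and asked whether bounded gradient dissimilarity suffices. We show that it does, and we determine which step sizes it permits. For $L$-smooth convex clients with local step $\gamma\lesssim1/L$ and server step $\alpha\le1$, the usual SGD guarantee holds on every pattern if and only if $\alpha^2\log(1+\gamma L\Delta)=O(1)$. The original method has $\alpha=1$. It can blow up exponentially once $\gamma L\Delta$ exceeds a constant, even with identical noiseless clients. A server step of order $1/\sqrt{\log\Delta}$ permits local steps of order $1/L$. It recovers the best known rates of synchronous local SGD under bounded dissimilarity, up to a factor $\sqrt{\log\Delta}$, with mean gaps in place of the maximum gap in the drift terms.

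## 1. Introduction

In federated learning, $N$ clients with private data cooperate through a server to solve
$$\min_x f(x),\qquad f=\frac1N\sum_{i=1}^N f^{(i)}.$$
Three features shape the problem.

(i) Messages are expensive, so clients take many local steps between them.

(ii) The objectives $f^{(i)}$ differ.

(iii) Each client decides when it connects.

Avdyukhin and Kasiviswanathan (2021), cited below as AK, analyze local SGD under all three. They bound the second moment of every stochastic gradient by $G^2$, and ask whether this can be replaced by
$$\|\nabla f^{(i)}(x)-\nabla f(x)\|\le\zeta\quad\text{for all } i,x.\tag{1}$$

The gradient bound controls the distance between models by $\gamma G\Delta$, which is useful when $\gamma\lesssim1/(L\Delta)$. At that step size, $\Delta$ local steps amount to one step of size $1/L$. Under (1), synchronous local SGD tolerates $\gamma\asymp1/L$, and this is what lets it outperform minibatch SGD on similar clients (Woodworth et al., 2020). We therefore ask both whether the asynchronous method converges under (1) and whether it keeps this advantage.

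### 1.1. Our Model and Results

We use the model of AK. Every client takes one local step per round and communicates at least once every $\Delta$ rounds. The server multiplies incoming updates by $\alpha\in(0,1]$, and $\alpha=1$ is their algorithm.

Let $B=\|x_0-x^\star\|$ and let $\sigma^2$ be the gradient variance. Let $\Delta_t^{(i)}$ be the length of the gap of client $i$ that contains round $t$. Write $\Delta_1$ and $\Delta_2^2$ for the averages of $\Delta_t^{(i)}$ and $(\Delta_t^{(i)})^2$ over all $i$ and $t<T$, so that $\Delta_1\le\Delta_2\le\Delta$.

For convex clients and $\alpha\asymp1/\sqrt{\ln(1+\Delta)}$, Theorem 2.2 gives error of order
$$\frac{LB^2}{\alpha T}+\frac{\sigma B}{\sqrt{NT}}+\min\left\{\Big(\frac{LB^4(\sigma^2\Delta_1+\zeta^2\Delta_2^2)}{\alpha^2T^2}\Big)^{1/3},\ B\sqrt{\frac{\sigma^2+\zeta^2\Delta_1}{\alpha T}}\right\}.\tag{2}$$
For strongly convex $f$, the same theorem improves each term of AK's Theorem 2.2 (Corollary 2.3). Theorem 3.1 shows that our condition on $\alpha$ is necessary. Nonconvex clients are covered by Theorem 2.5.

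*Table 1: Smooth convex guarantees without bounded gradients. The $\Theta$ entries refer to the best constant steps $\gamma\le1/L$ and $\alpha$, chosen independently of $T$.*

| Method | Error when $\sigma=\zeta=0$ | Gap in the drift terms |
|---|---|---|
| Synchronous (Woodworth et al., 2020; Patel et al., 2026) | $O(LB^2/T)$ | $\Delta$ |
| Asynchronous on graphs, mixing time $\Delta$ (Even et al., 2024) | $O(LB^2\Delta/T)$ | $\Delta$ |
| Any pattern, $\alpha=1$ (this paper) | $\Theta(LB^2\Delta/T)$ | $\Delta_1,\Delta_2$ |
| Any pattern, best $\alpha$ (this paper) | $\Theta(LB^2\sqrt{\ln(1+\Delta)}/T)$ | $\Delta_1,\Delta_2$ |

**Comparison to Forced Synchronization.** One can emulate a synchronous method by imposing global epochs of length $O(\Delta)$ and discarding part of the work. The resulting bounds depend polynomially on the maximum gap. For example, accelerated minibatch SGD has the term $LB^2\Delta^2/T^2$. In (2), the maximum gap enters only through $\alpha$. Minibatch methods remain preferable when $\zeta$ is large, since their rates do not depend on it.

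### 1.2. Related Work

**Synchronous Communication.** Under (1), Woodworth et al. (2020) prove the first branch of (2), with $\alpha=1$ and $\Delta_1=\Delta_2=\Delta$. Patel et al. (2026) prove the second branch under a mean-square version of (1), and give lower bounds. Both analyses assume that all clients restart from a common model.

**Asynchronous Local Updates.** Stich (2018), Basu et al. (2019), AK and Nguyen et al. (2022) assume bounded gradients. Toghani and Uribe (2022) remove this assumption for buffered aggregation, using small local steps. Even et al. (2024) remove it in a general graph model, with an optimization term linear in the mixing time. To our knowledge, no earlier analysis of AK's update rule allows $\gamma\asymp1/L$ on arbitrary patterns without a gradient bound. Server step sizes are a standard device (Karimireddy et al., 2020).

**Average Delays.** Bounds in terms of average delays are known for stored-update methods (Gu et al., 2021) and for asynchronous SGD (Koloskova et al., 2022; Mishchenko et al., 2022). The recent preprint arXiv:2612.47628 treats the latter with delay-independent constant steps. There a message contains one gradient, whereas here it contains a whole local trajectory.

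**Techniques.** We use virtual iterates (Mania et al., 2017; Stich, 2018), and we take earlier iterates as comparators, as in Shamir and Zhang (2013). Our lower bound adapts the idea of Baillon (1978) that a convex gradient flow can rotate while losing little norm. The multiscale distance bound and the use of such rotations to make stale updates amplify the error are, as far as we know, new.

**Preliminaries.** We write $\lesssim$ for inequality up to an absolute constant, $\operatorname{avg}_i$ for the average over clients, and $|X|=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. Standard facts are collected in Appendix A.

## 2. Our Algorithm

Let $\mathcal C_t$ be the set of clients that communicate at time $t$. This pattern is fixed independently of the gradient noise and is unknown to the algorithm.

> **Algorithm 1** (AsyncCommSGD of AK, with server step $\alpha$)
>
> Set $x_0^{(i)}=y^{(i)}=x_0$ for all $i$. For $t=0,\dots,T-1$:
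>
> 1. Each client computes a stochastic gradient $\mathbf G_t^{(i)}$ at $x_t^{(i)}$ and sets $v^{(i)}=x_t^{(i)}-\gamma_t\mathbf G_t^{(i)}$.
> 2. The server sets $x_{t+1}=x_t+\frac\alpha N\sum_{i\in\mathcal C_{t+1}}(v^{(i)}-y^{(i)})$.
> 3. Clients in $\mathcal C_{t+1}$ set $x_{t+1}^{(i)}=y^{(i)}=x_{t+1}$. The others set $x_{t+1}^{(i)}=v^{(i)}$.

For $t_0\in(0,\infty]$, define
$$\gamma_t=\frac{\gamma}{1+t/t_0},\qquad \omega_t=(1+t/t_0)^3,\qquad p_t=\omega_t\gamma_t,\qquad S_T=\sum_{t<T}p_t.$$
The choice $t_0=\infty$ gives constant steps. The output is $\hat x_T=S_T^{-1}\sum_{t<T}p_t\operatorname{avg}_ix_t^{(i)}$. To form it, each client keeps a running sum and sends it once at the end.

### 2.1. Convergence Analysis

We assume throughout:

i. **Smoothness.** Each $f^{(i)}$ is $L$-smooth, and $f$ has a minimizer $x^\star$.

ii. **Bounded variance.** Stochastic gradients use independent random seeds, are unbiased, and have variance at most $\sigma^2$.

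iii. **Bounded dissimilarity.** Condition (1) holds.

AK's gradient bound implies ii and iii with $\sigma\le G$ and $\zeta\le2G$. Put $F=f-f(x^\star)$. Proofs for this section are in Appendix B.

**Analysis for Convex and Strongly Convex Functions.** Suppose that each $f^{(i)}$ is convex and that $f$ is $\lambda$-strongly convex, where $\lambda\ge0$. For a sufficiently small absolute constant $c>0$, we require
$$\gamma\le\frac1{24L},\qquad \beta^2:=\alpha^2\ln(1+\gamma L\Delta)\le c,\qquad \frac1{t_0}\le c\,\alpha\min\Big\{\lambda\gamma,\frac1\Delta\Big\}.\tag{3}$$

**Definition 1 (Runs).** A *run* consists of the rounds between two consecutive communications of one client. We count times $0$ and $T$ as communications of every client, which does not change $\hat x_T$. Number the runs by their end times, breaking ties arbitrarily.

Run $k$ occupies rounds $a_k\le t<b_k$. Its local iterates $v_{k,t}$ lead from $v_{k,a_k}=x_{a_k}$ to $v_{k,b_k}=x_{a_k}+\delta_k$. Put $w=\alpha/N$, $M_0=1/(24L)$ and $\pi_k=\omega_{a_k}$. With sums over the rounds of the run, let
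$$\tau_k=\sum\gamma_t,\quad\theta_k=\min\{1,\tau_k/M_0\},\quad e_k=\sum\gamma_t\,\mathbb EF(v_{k,t}),\quad\nu_k=\sigma^2\sum\gamma_t^2+\zeta^2\tau_k^2.$$
The run is *short* if $\tau_k\le M_0$ and *long* otherwise.

Let $X_k=x_0+w\sum_{j\le k}\delta_j$ be the server model after $k$ updates. For a range of indices $R=(j_0,j_1]$, let $\operatorname{osc}(R)=\max_{j_0\le j\le j_1}|X_j-X_{j_0}|$. The movement of the server during run $k$ is
$$D_k=\operatorname{osc}(R_k),\qquad R_k=\{j:a_k<b_j\le b_k\}.$$
Finally, set
$$\mathcal D=\sum_k\pi_k\theta_kD_k^2,\qquad\mathcal E=\sum_k\pi_k\big(e_k+\mathbf 1_{k\text{ long}}|\delta_k|^2\big),\qquad\mathcal N=\sum_k\pi_k\theta_k\nu_k.$$

**Proposition 2.1 (Distance Bound).** *Under (3), $\ \mathcal D\lesssim\beta(\mathcal E+B^2/w)+\mathcal N$.*

Bounding $D_k$ by a sum of gradient norms would lose a factor $\gamma L\Delta$. Instead, we use convexity to keep the server near a recent local iterate of small objective value, which we call an anchor. Chaining anchors through all $\Lambda\approx\log(\gamma L\Delta)$ dyadic time scales would cost a factor $\Lambda$. We chain through only $r$ scales and take the first anchor from before the run. Each such anchor is reused about $\Lambda/r$ times, so the total cost is $r+\Lambda/r\asymp\sqrt\Lambda$.

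**Theorem 2.2.** *Let the $f^{(i)}$ be convex and let (3) hold. For every pattern with gaps at most $\Delta$ and every $T\ge1$,*
$$\mathbb EF(\hat x_T)\lesssim\frac{B^2}{\alpha S_T}+\frac1{S_T}\sum_{t<T}p_t\gamma_t\left(\frac{\alpha\sigma^2}N+\operatorname{avg}_i\min\{1,\gamma_tL\Delta_t^{(i)}\}\big(\sigma^2+\zeta^2\Delta_t^{(i)}\big)\right).$$

The theorem applies to the original updates, with $\alpha=1$, whenever $\gamma L\Delta\le c$.

**Corollary 2.3.** *Let $\lambda>0$ and $\kappa=L/\lambda$. Take $\alpha^2=c/\ln(1+\min\{\kappa,\Delta\})$, $\gamma=1/(24(L+\lambda\Delta))$ and $t_0=24(\kappa+\Delta)/(c\alpha)$. For $T\ge t_0$,*
$$\mathbb EF(\hat x_T)\lesssim\frac{\lambda B^2(\kappa+\Delta)^3}{\alpha^3T^3}+\frac{\sigma^2}{\lambda NT}+\min\left\{\frac{\kappa(\sigma^2\Delta_1+\zeta^2\Delta_2^2)}{\alpha^2\lambda T^2},\ \frac{\sigma^2+\zeta^2\Delta_1}{\alpha\lambda T}\right\}.$$

In the same range of $T$, AK's Theorem 2.2 gives
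$$O\left(\frac{\kappa G^2(\kappa+\Delta)^3}{\lambda T^3}+\frac{\kappa\sigma^2}{\lambda NT}+\frac{\kappa^3G^2\Delta^2}{\lambda T^2}\right).$$
Since $\lambda B\le G$, the three terms improve by factors $\kappa$, $\kappa$ and $\kappa^2$, up to logarithms of $\kappa$. Part of this gain comes from client convexity and from averaging local iterates, neither of which AK use.

The admissible gaps also grow. Regard $L,\lambda,B,\sigma,\zeta$ as constants. Suppose each client has one outage of length $\Delta$ and otherwise has gaps at most $\sqrt{T/N}$. Then $\Delta_2^2\le T/N+\Delta^3/T$, so the rate $O(1/(NT))$ persists up to $\Delta\asymp T^{2/3}/N^{1/3}$. AK's bound requires $\Delta\lesssim\sqrt{T/N}$.

**Corollary 2.4.** *For convex clients, $t_0=\infty$, $\alpha^2=c/\ln(1+\Delta)$ and a suitable $\gamma$, the error $\mathbb EF(\hat x_T)$ is at most a constant times (2).*

**Analysis for Nonconvex Functions.** For small steps, a standard virtual-iterate argument removes the gradient bound without client convexity. We include it so that both of AK's theorems are covered for their exact algorithm.

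**Theorem 2.5.** *Let $\alpha=1$ and $\gamma\le c/(L\Delta)$. Suppose that $t_0=\infty$, or that $f$ is $\lambda$-strongly convex and $1/t_0\le c\lambda\gamma$. Then*
$$\sum_{t<T}p_t\,\mathbb E\|\nabla f(x_t)\|^2\lesssim F(x_0)+\sum_{t<T}p_t\Big(\frac{\gamma_tL\sigma^2}N+\gamma_t^2L^2(\sigma^2\Delta+\zeta^2\Delta^2)\Big).$$

For constant steps, this is AK's Theorem 2.4 with $G^2\Delta^2$ replaced by $\sigma^2\Delta+\zeta^2\Delta^2$. For larger $\gamma$, their bound is no better than the trivial $O(G^2)$.

For strongly convex $f$, take the largest allowed $\gamma$ and $1/t_0$, and use $F\le\|\nabla f\|^2/(2\lambda)$. When $T\ge t_0$, the $p_t$-weighted average of the server iterates has error
$$O\Big(F(x_0)\frac{(\kappa\Delta)^3}{T^3}+\frac{\kappa\sigma^2}{\lambda NT}+\frac{\kappa^2(\sigma^2\Delta+\zeta^2\Delta^2)}{\lambda T^2}\Big).$$

## 3. Necessity of the Step Size Condition

Fix an even $N$ and constant steps $\gamma\le1/L$ and $\alpha\le1$. Define
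$$\mathcal R=\sup\ \alpha\gamma T\,F(\hat x_T)/B^2.$$
The supremum is over all dimensions, horizons, starting points, patterns with gaps at most $\Delta$, and convex $L$-smooth $f$, with identical clients and exact gradients. Theorem 2.2 gives $\mathcal R=O(1)$ under (3).

**Theorem 3.1.** *There are absolute constants $c_1,C_1>0$ such that*
$$\mathcal R\ge c_1(1+\gamma L\Delta)^{c_1\alpha^2}.$$
*If $\alpha^2\ln(1+\gamma L\Delta)\ge C_1\ln(2/\alpha)$, then $\mathcal R=\infty$. In that case, for every $J\ge1$, some instance has $\|x_t-x^\star\|\ge2^JB$ at a time $t\le2J\Delta$.*

The proof is in Appendix C. In the construction, frequently communicating clients carry the server along an almost circular arc. The remaining clients traverse the same arc privately and then add their displacement, which pushes the server outward.

The theorem gives the lower bounds in Table 1, because the best coefficient of $B^2/T$ is $\mathcal R/(\alpha\gamma)$. For $\alpha=1$, finiteness forces $\gamma\lesssim1/(L\Delta)$, so this coefficient is $\Omega(L\Delta)$. For any $\alpha$, the inequality $e^{c_1\beta^2}\gtrsim\beta$ gives
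$$\frac{\mathcal R}{\alpha\gamma}\gtrsim\frac{\sqrt{\ln(1+\gamma L\Delta)}}{\gamma}\ge L\sqrt{\ln(1+\Delta)}.$$
Theorem 2.2 matches both bounds.

## 4. Concluding Remarks

Bounded dissimilarity can replace bounded gradients under arbitrary communication patterns. Under this weaker assumption, asynchrony costs the original method a factor $\Delta$ in the optimization term. The best constant server step reduces this factor to $\Theta(\sqrt{\log\Delta})$.

Our lower bound concerns Algorithm 1 with constant steps in unrestricted dimension. It does not apply to other aggregation rules. We also leave open whether Theorem 2.2 extends to patterns that depend on the gradient noise, or to the second-order heterogeneity condition of Patel et al. (2026).

## A. Missing Preliminaries

Since $F\ge0$ is $L$-smooth,
$$\|\nabla F\|^2\le2LF,\qquad F(x)\le2F(z)+L\|x-z\|^2.\tag{4}$$
Every convex $L$-smooth $g$ satisfies
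$$\langle\nabla g(x),z-u\rangle\ge g(z)-g(u)-\tfrac L2\|z-x\|^2.\tag{5}$$

For a finite convex $g$, the Moreau envelope $\operatorname{env}g(x)=\min_p\{g(p)+\frac L2\|p-x\|^2\}$ is convex and $L$-smooth, and has the same minimizers as $g$. The minimizing $p$ is the *proximal point* of $x$, and $\nabla\operatorname{env}g(x)=L(x-p)\in\partial g(p)$. If $\tilde g\ge g$ is convex and $\tilde g(p)=g(p)$, then $p$ is also the proximal point of $x$ for $\tilde g$. The two envelopes then have the same gradient at $x$.

## B. Missing Details from Section 2.1

Translate so that $x^\star=0$, and put $h_i=f^{(i)}-f^{(i)}(0)-F$. Each $h_i$ is $\zeta$-Lipschitz, and $\sum_ih_i=0$. All iterates have finite second moments. Hidden constants do not depend on $c$ until $c$ is fixed.

Take $c\le1/72$. By (3), $\gamma_t$ and $\omega_t$ change by a factor at most $2$ over any $5\Delta/\alpha$ rounds. We call this *slow variation*.

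Let $\mathcal G_k$ be generated by the seeds of runs $1,\dots,k$. Both $x_{a_k}$ and $X_{k-1}$ are $\mathcal G_{k-1}$-measurable, and the seeds of run $k$ are independent of $\mathcal G_{k-1}$. The points $X_{k-1}$, $X_k$ and $x_t$, for $a_k\le t\le b_k$, are within $D_k$ of $x_{a_k}$ in the norm $|\cdot|$.

**Lemma B.1 (One run).** *Fix run $k$ and omit its index.*

(a) *For $a\le t\le b$, $|v_t-x_a|^2\le6L\tau e+3\nu$. Also, $|\mathbb E[\delta\mid\mathcal G_{k-1}]|\le\sqrt{2L\tau e}+\zeta\tau$.*

(b) *The quantity $\varphi:=\sum_t(\gamma_t/\tau)|v_t-x_a|^2$ satisfies $\varphi\lesssim|\delta|^2+e+\nu$.*

(c) *For square-integrable $\mathcal G_{k-1}$-measurable $u$,*
$$\mathbb E\langle\delta,x_a-u\rangle\le\zeta\tau|x_a-u|+O(\tau\,\mathbb EF(u)+\nu).$$

*Proof.* Split each stochastic gradient into $\nabla F$, $\nabla h_i$ and noise. By (4), Cauchy–Schwarz and orthogonality of the noises, the three $\gamma_t$-weighted partial sums have norms at most $\sqrt{2L\tau e}$, $\zeta\tau$ and $\sigma(\sum\gamma_t^2)^{1/2}$. The last sum has conditional mean zero. This proves (a).

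Now let $u$ be determined by $\mathcal G_{k-1}$ and the run's seeds before round $s$. For $t\ge s$, convexity of $F$ and $4L\gamma_t\le2$ give
$$|v_{t+1}-u|^2\le|v_t-u|^2+2\gamma_t\mathbb EF(u)+2\gamma_t\zeta|v_t-u|+\gamma_t^2(2\zeta^2+\sigma^2).$$
Let $\rho=\max_{s\le t\le b}|v_t-u|$. Summing gives
$$\rho^2\le|v_s-u|^2+2\tau\,\mathbb EF(u)+2\zeta\tau\rho+2\nu.$$
Hence $\rho\le|v_s-u|+2\zeta\tau+\sqrt{2\tau\,\mathbb EF(u)+2\nu}$. Substituting this on the right,
$$|v_b-u|^2\le|v_s-u|^2+2\zeta\tau|v_s-u|+O(\tau\,\mathbb EF(u)+\nu).$$
Taking $s=a$ and expanding the left side proves (c). Taking $u=v_s$ gives $|v_b-v_s|^2\lesssim\tau\,\mathbb EF(v_s)+\nu$. Averaging with weights $\gamma_s/\tau$ proves (b). ∎

Call run $j$ *pending* at time $t$ if $a_j<t<b_j$. At most $N$ runs are pending at once. Define
$$H_k=\max_{a_k\le t\le b_k}\ w\sum_{j\text{ short, pending at }t}(\theta_je_j+\nu_j).$$
Since $\theta_j\le\min\{1,24\gamma L\Delta\}$, we have $\alpha\theta_j\lesssim\beta$ for all $j$.

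**Lemma B.2 (Pending short runs).** $\ \mathcal H:=\sum_k\pi_k\theta_kH_k\lesssim\beta\mathcal E+\mathcal N$.

*Proof.* Call $j$ a *partner* of $k$ if it appears in a fixed maximizing sum for $H_k$. Partners have comparable weights and step sizes, by slow variation.

Fix a short $j$ and a client. All but two of that client's runs with partner $j$ lie inside $[a_j,b_j]$. Their values $\theta_k$ therefore sum to at most $3$, and those with $\tau_k\le\tau_j$ sum to at most $3\theta_j$.

It follows that the terms $\theta_je_j$ contribute $O(\beta\mathcal E)$, and the terms $\nu_j$ with $\tau_k\le\tau_j$ contribute $O(\mathcal N)$. If $\tau_k>\tau_j$, then $\nu_j\lesssim\nu_k$. Since $k$ has at most $N$ partners, these terms also contribute $O(\mathcal N)$. ∎

Define the *cost* of a run by
$$q_j=e_j+\mathbf 1_{j\text{ long}}|\delta_j|^2+\theta_j(D_j^2+\nu_j),$$
so that $\sum_j\pi_jq_j=\mathcal E+\mathcal D+\mathcal N$. Lemma B.1 gives
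$$|\delta_j|^2\lesssim q_j+\nu_j,\qquad\varphi_j+D_j^2\lesssim q_j/\theta_j.\tag{6}$$
For a range $R$ and a scale $M\ge M_0$, define its cost and its *mass* by
$$P(R)=w\sum_{j\in R}q_j,\qquad m_M(R)=w\sum_{j\in R}\min\{1,\tau_j/M\}.$$
A single run has mass at most $1$, and $m_{2M}\le m_M\le2m_{2M}$.

**Lemma B.3 (Anchor).** *Let the range $Q'$ immediately precede the range $Q$. Suppose that $m_M(Q'\cup Q)\le6$ and that all steps in these runs are at most $\bar\gamma$. If $m_M(Q')\ge1$, then*
$$\operatorname{osc}(Q)^2\lesssim P(Q'\cup Q)+\sigma^2\bar\gamma M+\zeta^2M^2.$$
*If instead $Q'$ consists of all runs before $Q$, the same bound holds with $B^2$ added.*

*Proof.* Write $P=P(Q'\cup Q)$. In the first case, some $k\in Q'$ has $q_k/\min\{1,\tau_k/M\}\le P$. Let $u=\sum_t(\gamma_t/\tau_k)v_{k,t}$, which is $\mathcal G_k$-measurable. By Jensen's inequality, (6) and $\theta_k\ge\min\{1,\tau_k/M\}$,
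$$M\,\mathbb EF(u)\le P,\qquad|X_k-u|^2\le2\varphi_k+2D_k^2\lesssim P.$$
In the second case, take $k=0$ and $u=0$. Then $F(u)=0$ and $|X_k-u|=B$.

Let $\rho$ be the maximum of $|X_j-u|$ from $j=k$ to the end of $Q$. We bound the increments $I_j=|X_j-u|^2-|X_{j-1}-u|^2$ for $j>k$.

If $\tau_j>M$, then $j$ is long and $I_j\le2w\rho|\delta_j|$. There are at most $6/w$ such runs, so together they contribute at most $2\rho\sqrt{6P}$.

If $\tau_j\le M$, write
$$I_j=2w\,\mathbb E\langle\delta_j,x_{a_j}-u\rangle+2w\,\mathbb E\langle\delta_j,X_{j-1}-x_{a_j}\rangle+w^2|\delta_j|^2.$$
For the first expectation, use Lemma B.1(c) and $|x_{a_j}-u|\le\rho+D_j$. The second is at most $|\mathbb E[\delta_j\mid\mathcal G_{j-1}]|\,D_j$. This is at most $q_j$ for long $j$, and at most $q_j+\zeta\tau_jD_j$ for short $j$ by Lemma B.1(a). For the last term, use (6). Since $\tau_j/\theta_j\le M$,
$$\zeta\tau_jD_j\le\theta_jD_j^2+\zeta^2\tau_jM,\qquad\nu_j\le\tau_j(\sigma^2\bar\gamma+\zeta^2M).$$
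Therefore
$$I_j\lesssim wq_j+w\tau_j\big(\zeta\rho+\mathbb EF(u)+\sigma^2\bar\gamma+\zeta^2M\big).$$
These runs satisfy $w\sum\tau_j\le6M$. Summing both kinds of increments,
$$\rho^2\lesssim|X_k-u|^2+P+\rho(\sqrt P+\zeta M)+\sigma^2\bar\gamma M+\zeta^2M^2.$$
Solve for $\rho$ and use $\operatorname{osc}(Q)\le2\rho$. ∎

**Proof of Proposition 2.1.** The ranges $R_k$ of one client partition all runs. Each run in $R_k$ either lies inside $[a_k,b_k]$ or is pending at $a_k$. Write $\mathcal Q=\mathcal E+\mathcal D+\mathcal N$.

*Case 1: $m_{M_0}(R_k)\le2$.* Consider any partial sum of $w\delta_j$ over $R_k$. Long runs contribute at most $\sqrt{2P(R_k)}$ to its norm. Split the short runs as in Lemma B.1(a). Their $\nabla F$ parts contribute at most $w\sum\sqrt{\theta_je_j}\le\sqrt{2P(R_k)}$.

The $\nabla h_i$ and noise parts have squared norm $O(\nu_k)$ for the runs inside $[a_k,b_k]$. For the at most $N$ pending runs, their squared norm is $O(H_k)$ by Cauchy–Schwarz. Thus
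$$D_k^2\lesssim P(R_k)+\nu_k+H_k.$$
By $\alpha\theta_k\lesssim\beta$ and Lemma B.2, this case contributes $O(\beta\mathcal Q+\mathcal N)$ to $\mathcal D$.

*Case 2: $m_{M_0}(R_k)>2$.* Let $M_\ell=2^\ell M_0$, and let $\ell_1$ be the largest index with $m_{M_{\ell_1}}(R_k)>2$. Since $m_M(R_k)\le\alpha+\alpha\tau_k/M$, we have $M_{\ell_1}<\tau_k$. Hence $k$ is long and $\ell_1\le\Lambda:=\log_2(\gamma\Delta/M_0)$. In particular $\gamma L\Delta>1/24$, so $1+\Lambda\lesssim\ln(1+\gamma L\Delta)$. Set
$$r=\lceil\sqrt{1+\Lambda}\rceil,\qquad\ell_0=r\lfloor\ell_1/r\rfloor.$$

*Stages.* Cut $R_k$ into consecutive nonempty ranges $Q_{\ell_0},Q_{\ell_0+1},\dots$. Here $Q_\ell$ is the shortest initial part of the remainder with $m_{M_\ell}\ge1$, or the whole remainder if there is none. Then $m_{M_\ell}(Q_\ell)\le2$. The last index is at most $\ell_1+2$, since otherwise $m_{M_{\ell_1+1}}(R_k)>2$. So there are at most $r+2$ stages.

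*The first anchor.* Let $Q_k^-$ be the shortest range immediately before $R_k$ with $m_{M_{\ell_0}}\ge1$. If there is none, let $Q_k^-$ contain all earlier runs and call $k$ *early*. In either case $m_{M_{\ell_0}}(Q_k^-)\le2$.

This range is recent. Let $n=\lceil2\Delta/\alpha\rceil$. If $a_k\ge n$, the runs ending in $(a_k-n,a_k]$ cover at least $\Delta/\alpha$ rounds of each client. Their steps are at least $\gamma_{a_k}$, and $M_{\ell_0}\le\gamma_{a_k}\Delta$, so their mass is at least $1$. Thus all runs of $Q_k^-\cup R_k$ lie in $[a_k-4\Delta/\alpha,b_k]$, where slow variation applies. An early run has $a_k<n$, and hence $\pi_k\le2$.

*Chaining.* Apply Lemma B.3 to $(Q_k^-,Q_{\ell_0})$ at scale $M_{\ell_0}$, and to each $(Q_{\ell-1},Q_\ell)$ at scale $M_{\ell-1}$. The total masses are at most $4$ and $6$, respectively. Add the oscillations. The square roots of the noise terms grow geometrically and sum to $O(\sqrt{\nu_k})$. Cauchy–Schwarz over the stages gives
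$$D_k^2\lesssim P(Q_k^-)+\mathbf 1_{k\text{ early}}B^2+rP(R_k)+\nu_k.\tag{7}$$

*Counting.* Let $k<k'$ be Case 2 runs of one client with the same $\ell_0$. At scale $M_{\ell_0}$, the range $R_k$ has mass above $2$, so $Q_{k'}^-$ cannot contain it. Therefore $Q_{k'}^-$ is disjoint from $Q_k^-$, and $k'$ is not early.

There are at most $1+\Lambda/r$ values of $\ell_0$. Summing (7) with weights $\pi_k$, first within each client and then over clients, bounds the contribution of Case 2 by a constant times
$$N(r+1+\Lambda/r)(w\mathcal Q+B^2)+\mathcal N\lesssim\beta(\mathcal Q+B^2/w)+\mathcal N.$$

Combine the two cases. For small $c$, the term $O(\beta\mathcal D)$ is absorbed into the left side. ∎

**Proof of Theorem 2.2.** We use a virtual sequence that includes short runs as they are computed and long runs only when they arrive:
$$z_t=x_t+w\sum_{j\text{ short, pending at }t}(v_{j,t}-x_{a_j}),$$
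$$V_t=|z_t|^2+w\sum_{j\text{ long, pending at }t}\big(|v_{j,t}|^2-|x_{a_j}|^2\big).$$
Then $V_0=B^2$ and $V_T\ge0$. Lemma B.1(a) gives
$$|z_t-x_t|^2\lesssim H_k\qquad(a_k\le t\le b_k).\tag{8}$$

*One round.* Let $\mathcal S$ be the set of clients whose run at round $t$ is short. Put $d_{t,i}=|x_t^{(i)}-z_t|$ and $z'=z_t-w\gamma_t\sum_{i\in\mathcal S}\mathbf G_t^{(i)}$. Since $\sum_i\nabla h_i=0$,
$$\sum_{i\in\mathcal S}\nabla f^{(i)}(x_t^{(i)})=\sum_{i\in\mathcal S}\big[\nabla F(z_t)+\nabla f^{(i)}(x_t^{(i)})-\nabla f^{(i)}(z_t)\big]-\sum_{i\notin\mathcal S}\nabla h_i(z_t).$$
Its mean square is at most $N\big[\sum_{i\in\mathcal S}(4L\,\mathbb EF(z_t)+2L^2d_{t,i}^2)+\sum_{i\notin\mathcal S}\zeta^2\big]$. Expand $|z'|^2$, apply (5) with $u=0$, and then use (4) and $\gamma_tL\le1/24$:
$$\frac{|z'|^2-|z_t|^2}w\le\alpha\gamma_t^2\sigma^2+\gamma_t\sum_{i\in\mathcal S}\Big[-\tfrac12\mathbb EF(x_t^{(i)})-2\mathbb Eh_i(z_t)+2Ld_{t,i}^2\Big]+\sum_{i\notin\mathcal S}\gamma_t^2\zeta^2.$$

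Suppose client $i$ is in a long run $k$. Convexity of $f^{(i)}$ and the Lipschitz bound on $h_i$ give
$$|v_{k,t+1}|^2-|v_{k,t}|^2\le\gamma_t\big[-\mathbb EF(x_t^{(i)})-2\mathbb Eh_i(z_t)+2\zeta d_{t,i}\big]+\gamma_t^2(2\zeta^2+\sigma^2).$$
The terms $h_i(z_t)$ cancel when summed over all clients.

Finally, $z_{t+1}=z'+w\sum\delta_k$, where the sum is over long runs with $b_k=t+1$. Hence $|z_{t+1}|^2-|z'|^2\le2w\sum\mathbb E\langle\delta_k,z_{t+1}\rangle$. Each such run also removes $w(2\mathbb E\langle\delta_k,x_{a_k}\rangle+|\delta_k|^2)$ from $V$. By (8), its net effect on $V/w$ is at most
$$2\mathbb E\langle\delta_k,z_{b_k}-x_{a_k}\rangle-|\delta_k|^2\le-\tfrac12|\delta_k|^2+O(D_k^2+H_k).$$

*Weights.* Let $\mu=\min\{\lambda,1/(\gamma\Delta)\}$. By (3), $1-\omega_t/\omega_{t+1}\le3/(t+t_0)\le3c\alpha\mu\gamma_t$. Also $V_t\le\operatorname{avg}_i(3|x_t^{(i)}|^2+2d_{t,i}^2)$ and $\mu\|x\|^2\le2F(x)$. Therefore
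$$(1-\omega_t/\omega_{t+1})V_t/w\le c\gamma_t\sum_i\big(18\,\mathbb EF(x_t^{(i)})+6\mu d_{t,i}^2\big).$$
Combining these estimates and using $\mu\le L$,
$$\begin{aligned}\frac{\omega_{t+1}V_{t+1}-\omega_tV_t}{w\,\omega_{t+1}}\le{}&\alpha\gamma_t^2\sigma^2-\frac{\gamma_t}4\sum_i\mathbb EF(x_t^{(i)})+3\gamma_tL\sum_{i\in\mathcal S}d_{t,i}^2\\&+\gamma_t\sum_{i\notin\mathcal S}\big[2\zeta d_{t,i}+6c\mu d_{t,i}^2+\gamma_t(3\zeta^2+\sigma^2)\big]\\&+\sum_{k\text{ long},\,b_k=t+1}\big[-\tfrac12|\delta_k|^2+O(D_k^2+H_k)\big].\end{aligned}$$

*Summation.* Multiply by $\omega_{t+1}$, sum over $t$, and group the terms by run. Within run $k$ we have $\pi_k\le\omega_{t+1}\le2\pi_k$. By (8),
$$\bar d_k^2:=\sum_t(\gamma_t/\tau_k)d_{t,i}^2\le3\varphi_k+O(D_k^2+H_k).$$

A short run contributes at most $\pi_k(-e_k/4+6L\tau_k\bar d_k^2)$. By Lemma B.1(a) and $108(L\tau_k)^2\le3/16$, this is at most
$$\pi_k\big[-e_k/16+O(\theta_k(\nu_k+D_k^2+H_k))\big].$$

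For a long run, use $\mu\le1/\tau_k$ and $2\zeta d\le\varepsilon d^2/\tau_k+\zeta^2\tau_k/\varepsilon$. Its contribution is at most
$$\pi_k\big[-e_k/4-|\delta_k|^2/2+(2\varepsilon+12c)\bar d_k^2+O(\nu_k/\varepsilon+D_k^2+H_k)\big].$$
Choose a small absolute $\varepsilon$ and require $c\le\varepsilon$. By Lemma B.1(b), the contribution is at most
$$\pi_k\big[-(e_k+|\delta_k|^2)/16+O(\nu_k+D_k^2+H_k)\big].$$

The left side telescopes to at least $-B^2/w$, so
$$\mathcal E\lesssim B^2/w+\alpha\sigma^2\sum_tp_t\gamma_t+\mathcal N+\mathcal D+\mathcal H.$$
Insert Proposition 2.1 and Lemma B.2, and fix $c$ small enough to absorb $O(\beta\mathcal E)$. This removes $\mathcal D+\mathcal H$ from the right side. Jensen's inequality gives $NS_T\,\mathbb EF(\hat x_T)\le2\mathcal E$. Since $\tau_k\asymp\gamma_t\Delta_t^{(i)}$ within each run,
$$\mathcal N\lesssim\sum_{t,i}p_t\gamma_t\min\{1,\gamma_tL\Delta_t^{(i)}\}(\sigma^2+\zeta^2\Delta_t^{(i)}).$$
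Dividing by $NS_T$ completes the proof. ∎

**Proof of Corollaries 2.3 and 2.4.** In Corollary 2.3, condition (3) holds because $\gamma L\Delta\le\min\{\kappa,\Delta\}$ and $\lambda\gamma\le1/\Delta$. Substitute into Theorem 2.2 the relations
$$\gamma t_0=\frac1{c\alpha\lambda},\qquad S_T\asymp\frac{\gamma T^3}{t_0^2},\qquad p_t\gamma_t\le\frac{2\gamma^2T}{t_0},\qquad p_t\gamma_t^2=\gamma^3.$$

In Corollary 2.4, put $U_1=\sigma^2+\zeta^2\Delta_1$ and $U_2=L(\sigma^2\Delta_1+\zeta^2\Delta_2^2)$. For every $\gamma\le M_0$, the theorem gives
$$\mathbb EF(\hat x_T)\lesssim\frac{B^2}{\alpha\gamma T}+\frac{\alpha\gamma\sigma^2}N+\min\{\gamma^2U_2,\gamma U_1\}.$$
For the first branch of (2), take $\gamma=\min\{M_0,\ B\sqrt{N/T}/(\alpha\sigma),\ (B^2/(\alpha TU_2))^{1/3}\}$. For the second, replace the last entry by $B/\sqrt{\alpha TU_1}$. ∎

**Proof of Theorem 2.5.** Slow variation again holds, since $t_0\ge\Delta/c^2$. Let $z_t=x_0-\sum_{s<t}\gamma_s\operatorname{avg}_i\mathbf G_s^{(i)}$, and put
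$$A_t=|\nabla f(z_t)|^2,\qquad U_t=L^2\big(|x_t-z_t|^2+\operatorname{avg}_i|x_t^{(i)}-z_t|^2\big),\qquad n_t=\gamma_t^2L^2(\sigma^2\Delta+\zeta^2\Delta^2).$$
Suppose client $i$ last communicated at time $a\le t$. Then $x_t^{(i)}-x_a$ is a sum of its own steps. Both $z_t-x_a$ and $z_t-x_t$ are averages over clients of sums of their steps. All these steps occur in the last $2\Delta$ rounds.

Split each $\mathbf G_s^{(j)}$ into $\nabla f(z_s)$, $\nabla f(x_s^{(j)})-\nabla f(z_s)$, $\nabla h_j$ and noise. This gives
$$U_t\lesssim\gamma^2L^2\Delta\sum_{\max\{0,t-2\Delta\}\le s<t}(A_s+U_s)+n_t.$$
For small $c$, weighted summation yields $\sum p_tU_t\lesssim c^2\sum p_tA_t+\sum p_tn_t$. Smoothness gives
$$\mathbb EF(z_{t+1})\le\mathbb EF(z_t)-\frac{\gamma_t}2A_t+\frac{\gamma_t}2U_t+\frac{\gamma_t^2L\sigma^2}{2N}.$$
If $t_0<\infty$, strong convexity gives $(1-\omega_t/\omega_{t+1})\mathbb EF(z_t)\le\frac32c\gamma_tA_t$. Multiplying the descent inequality by $\omega_{t+1}$ and telescoping,
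$$\sum p_tA_t\lesssim F(x_0)+\sum p_t(U_t+\gamma_tL\sigma^2/N).$$
Insert the bound on $\sum p_tU_t$, absorb the $c^2$ term, and use $|\nabla f(x_t)|^2\le2A_t+2U_t$. ∎

## C. Missing Details from Section 3

Put $a=\alpha/2$. In a *phase* of $K$ rounds, all clients start from the same point $x$. Half of them communicate in every round, and the others only at the end. The phase maps $x$ to
$$(I-a\gamma\nabla f)^Kx+a\big((I-\gamma\nabla f)^Kx-x\big).\tag{9}$$
When $f$ is an envelope, the *proximal points of the phase* are those of the points at which gradients are evaluated.

**Lemma C.1 (One rotation).** *Let $o=(1,1)$. There are an integer $Z\ge4$ with $\ln Z=O(1/\alpha)$ and a convex, positively homogeneous, $\Gamma$-Lipschitz function $\psi:\mathbb R^2\to[0,\infty)$, with $\Gamma>0$ and $\psi(-o)=0$, such that the following holds. If $\gamma LK\ge Z$, then a phase on $\operatorname{env}(\psi/(\gamma K))$ started at $o$ has these properties.*

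(a) *Every proximal point $p$ has $\|p\|\le\|o\|$, $\langle p,o\rangle\ge0$ and $\psi(p)\ge4\Gamma/Z$.*

(b) *The endpoint $o^+$ has $\psi(o^+)=0$, $\langle o^+,o\rangle\ge0$ and $1+\alpha/10\le\|o^+\|/\|o\|\le2$.*

*Proof.* Let $m=16/a$ and $\chi(s)=(e^{ms}-1)^3$. On $[0,1]$, the function $\chi$ is convex, $\chi(0)=\chi'(0)=0$, and $\chi\le\chi'/(3m)$. Define
$$\psi(\xi,\eta)=\max_{0\le s\le1}\big[\chi'(s)\xi-(s\chi'(s)-\chi(s))\eta\big].$$
This function is convex, positively homogeneous and nonnegative. It is Lipschitz with $\Gamma=2\chi'(1)=e^{O(m)}$. It vanishes at $-o$ and on $\{\xi\le0\le\eta\}$. For $0<\xi\le\eta$, the maximum is attained at $s=\xi/\eta$ and equals $\eta\chi(s)$.

*The flow.* Let $y(t)=(\xi(t),\eta(t))$ start at $o$ and solve
$$\xi'=-\chi'(s),\qquad\eta'=s\chi'(s)-\chi(s),\qquad s=\xi/\eta.$$
Then $y'\in-\partial\psi(y)$, the coordinate $\xi$ decreases and stays positive, and $\eta$ increases. We have $(\|y\|^2)'=-2\eta\chi(s)\le0$, so $1\le\eta\le\sqrt2$. It follows that $(\|y\|^2)'\ge\xi'/m$, and thus $\|y\|^2\ge2-1/m$.

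While $\xi\ge a/4$, we have $ms>2$ and $\xi'\le-m$. Hence $\xi(a)\le a/4$, and consequently $\eta(a)\ge\sqrt2-a/20$.

While $\xi\le1/m$, we have $\chi'(s)\le33m^3\xi^2$. Hence $1/\xi\le34m^3$ on $[0,1]$, and $\psi(y)\ge(ms)^3\gtrsim m^{-6}$ there.

The flow analogue of (9) is $y(a)+a(y(1)-o)$. By the preceding bounds, its first coordinate lies in $[-a,-a/2]$ and its second lies in $[\sqrt2+a/3,\,2]$.

*Discretization.* Interpolate the two trajectories in (9) linearly, with time steps $a/K$ and $1/K$. Each interpolant $v$ satisfies $v'\in-\partial\psi(p)$, where $p$ is the current proximal point. Since $\gamma L\le1$, we have $\|p-v\|\le2\Gamma/(\gamma LK)\le2\Gamma/Z$. Monotonicity of $\partial\psi$ gives
$$(\|v-y\|^2)'\le2\langle v'-y',v-p\rangle\le8\Gamma^2/Z.$$
Take $Z=\lceil e^{Cm}\rceil$ for a large absolute $C$. All iterates and proximal points are then within $\min\{a/100,\ \min_{[0,1]}\psi(y)/(2\Gamma)\}$ of the flow, and $\min_{[0,1]}\psi(y)\ge8\Gamma/Z$.

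This proves (b) and the last two claims of (a). The first claim of (a) holds because the gradient steps and the proximal map are nonexpansive and fix $0$. ∎

**Proof of Theorem 3.1.** Let $n=\lfloor\log_Z(\gamma L\Delta/2)\rfloor$, and first suppose $n\ge1$. We use $J$ *cycles* of $n$ phases each. Phase $k$, for $0\le k<Jn$, has length
$$K_k=\lceil Z/(\gamma L)\rceil\,Z^{k\bmod n}\le\Delta.$$
Each cycle therefore lasts at most $2\Delta$ rounds.

*Construction.* Let $\mathbf b_0,\dots,\mathbf b_{Jn}$ be an orthonormal basis, and let $W_k=\operatorname{span}(\mathbf b_0,\dots,\mathbf b_k)$. Phase $k$ starts at $O_k+\rho_ku_k$, where $O_k,u_k\in W_k$ and $\|u_k\|=1$. Initially $O_0=0$, $u_0=\mathbf b_0$ and $\rho_0=1$.

Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}(u_k,\mathbf b_{k+1})$, written in orthonormal coordinates in which $u_k=o/\|o\|$. Define
$$g_k(x)=\frac{\rho_k}{\sqrt2\,\gamma K_k}\,\psi\big(\Pi_k(x-O_k)\big).$$
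A phase on $\operatorname{env}g_k$ is a scaled copy of the one in Lemma C.1. It ends at $O_k+A_k\rho_ku_{k+1}$, where $u_{k+1}$ is a unit vector in this plane and
$$1+\alpha/10\le A_k\le2,\qquad\langle u_{k+1},u_k\rangle\ge0,\qquad\psi(\Pi_ku_{k+1})=0.$$
If a new cycle follows, set $O_{k+1}=O_k+\rho_ku_{k+1}$ and $\rho_{k+1}=(A_k-1)\rho_k$. Otherwise set $O_{k+1}=O_k$ and $\rho_{k+1}=A_k\rho_k$.

*The pieces do not interfere.* Let $p$ be a proximal point of phase $k$. We show that $g_l(p)\le g_k(p)$ for every $l$.

- **Earlier phases.** Let $\mathcal A_l$ be the set of $x$ for which the projection of $x-O_l$ onto $W_l$ is a nonnegative multiple of $u_l$. If $x\in\mathcal A_{l+1}$, then the projection of $x-O_l$ onto $W_{l+1}$ is a nonnegative multiple of $u_{l+1}$. Hence $g_l(x)=0$ and $x\in\mathcal A_l$. Since $p\in\mathcal A_k$, we get $g_l(p)=0$ for all $l<k$.
- **Later phases of the same cycle.** Here $O_l=O_k$ and $\rho_l/K_l\le(2/Z)\rho_k/K_k$. The Lipschitz bound and Lemma C.1(a) give $g_l(p)\le g_k(p)$.
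- **Later cycles.** Let $\mathcal B_l=\{x\in W_l:\langle x-O_l,u_l\rangle\le0\}$. Since $\psi(-o)=0$, the function $g_l$ vanishes on $\mathcal B_l$. For $x\in\mathcal B_l$,
$$\langle x-O_{l+1},u_{l+1}\rangle\le\langle x-O_l,u_l\rangle\langle u_l,u_{l+1}\rangle\le0,$$
so $\mathcal B_l\subseteq\mathcal B_{l+1}$. If phase $l$ begins the next cycle, then $\|p-O_{l-1}\|\le\rho_k\le\rho_{l-1}$, which gives $p\in\mathcal B_l$. So all pieces from later cycles vanish at $p$.

Now define
$$f=\operatorname{env}\big(\max\{\varepsilon\|\cdot\|,\ g_0,\dots,g_{Jn-1}\}\big).$$
There are finitely many proximal points, and $g_k(p)>0$ at each of those of phase $k$. For all small $\varepsilon>0$, Appendix A therefore shows that the algorithm on $f$ follows the constructed phases exactly.

Since $0\in\mathcal B_0$, every $g_k$ vanishes at $0$. Thus $0$ is the unique minimizer of $f$, and $B=1$. The final point $\bar x$ lies in $\mathcal A_{Jn}$, so every $g_k$ vanishes there too. From $0\in\mathcal B_{Jn}$ and $A_k-1\ge\alpha A_k/11$, we obtain
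$$\|\bar x\|\ge\rho_{Jn}\ge(\alpha/11)^{J-1}(1+\alpha/10)^{Jn}.\tag{10}$$

*From distance to error.* After the last phase, let all clients communicate in every round. By convexity, all $g_k$ vanish on the segment $[0,\bar x]$. The iterates therefore move along this segment at speed $\alpha\gamma\varepsilon$, as long as their norm is at least $\varepsilon/L$.

Take $T=\lfloor\|\bar x\|/(2\alpha\gamma\varepsilon)\rfloor$ and let $\varepsilon\to0$. Then $\hat x_T\to\frac34\bar x$, while $F(\hat x_T)\ge\varepsilon\|\hat x_T\|-\varepsilon^2/(2L)$. Hence
$$\mathcal R\ge\tfrac38\|\bar x\|^2.$$
If $n<1$, the same argument with no phases gives $\mathcal R\ge3/8$.

Finally, $\ln Z=O(1/\alpha)$ gives $\max\{n,0\}+2\gtrsim\alpha\ln(1+\gamma L\Delta)$. Taking $J=1$ in (10) proves the first claim. If $\alpha^2\ln(1+\gamma L\Delta)\ge C_1\ln(2/\alpha)$ for a large $C_1$, then $(\alpha/11)(1+\alpha/10)^n\ge2$. In that case (10) gives $\|\bar x\|\ge2^J$ for every $J$, which proves the remaining claims. ∎
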